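# A SHORT PROOF OF THE INEXACT SUBGRADIENT BOUND FOR OUTLIER-ROBUST NONSMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wright, and Diakonikolas base their theory of outlier-robust nonsmooth optimization on a convergence theorem for a regularized subgradient method with adversarial oracle errors. We give a shorter and more elementary proof, for the same algorithm and parameters and with equal or better constants. Each iteration is a subgradient step, a shrinkage toward the center of the regularizer, and a projection. The last two operations are removed in one line each, which leaves the textbook expansion of a square. We also derive the applications to Conditional Value-at-Risk and Cressie-Read ambiguity sets from a single lemma.

**Keywords.** Data contamination; Distributionally robust optimization; Inexact oracle; Subgradient method.

## 1. Introduction

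A few corrupted training points can move an empirical subgradient arbitrarily far. Robust mean estimation limits the damage, but leaves a bias that an adversary may control. Learning with outliers therefore leads to the problem

$$\min_{x\in\mathscr C}\ f_z(x):=f(x)+\frac\mu2\|x-z\|^2, \tag{1.1}$$

where $\mathscr C\subset\mathbb R^d$ is closed and convex, $f$ is convex and $L$-Lipschitz, $\mu\ge0$, and subgradients of $f$ are known only to within $\delta$. The underlying data model is the following.

**Definition 1.1** (Strong Contamination). An *$\varepsilon$-corrupted sample* of size $N$ from $\mathbb P$ results from $N$ independent draws after an adversary, who sees all of them, overwrites at most $\varepsilon N$.

The main theorem of Li, Wright, and Diakonikolas [10, Theorem 3.1] shows that a projected subgradient method solves (1.1) to accuracy $O(\delta\|x_0-x^\star\|)$ when $\mu=0$, and $O(\delta^2/\mu)$ when $\mu>0$, even if $\mathscr C$ is unbounded. Their guarantees for convex, weakly convex, and distributionally robust optimization (DRO) all use it. This paper simplifies its proof.

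### 1.1. Overview of Results.

**A Direct Proof of the Convergence Theorem.** The argument in [10] treats the update as a constrained, strongly convex subproblem. The three-point inequality for that subproblem controls an inner product at $x_{k+1}$, whereas convexity of $f$ supplies one at $x_k$. To reconcile them, that proof splits the inner product, adds and subtracts the regularizer at $x_{k+1}$, and tunes an application of Young's inequality so that the terms $\|x_{k+1}-x_k\|^2$ cancel.

Our proof (Section 3.3) needs neither the three-point inequality nor these three further steps, and the displacement $x_{k+1}-x_k$ never appears. We use a hypothesis that the algorithm of [10] imposes but its analysis leaves unused: the center $z$ is feasible. The potential is then a weighted sum of squared distances to two *feasible* points, $x^\star$ and $z$. Projection cannot increase it, so the constraint can be dropped at once. The regularizer acts as a shrinkage by a factor $\theta\le1$, and is handled by $\theta^2\le\theta$.

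**One Lemma for the DRO Applications.** In [10], the two DRO theorems are prepared by two lemmas and three block-matrix covariance computations. In Section 4, convexity and the subgradient and covariance bounds for both theorems come from Hölder's inequality for one random weight.

### 1.2. Further Related Work.

**Inexact Subgradients:** The algorithm, its parameters, and the use of $2\delta D\le\gamma D^2+\delta^2/\gamma$ to absorb the oracle error are from [10]. So is the recurrence that we telescope, [10, (3.9)]; our contribution is its derivation. The step size schedule is credited there to an idea of Nesterov [12], and a similar one appears in [9]. Earlier treatments of oracle errors include [2] and, for compact domains or sharp minima, [11]. Gösgens and Van Parys [8] use performance estimation to obtain nearly optimal unregularized methods under a total error budget. Their step sizes differ from those considered here.

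**Composite Objectives:** Combining the three-point inequality [1] with Young's inequality is the standard way to analyze composite subgradient steps [5]. The view of such a step as a plain subgradient step followed by a shrinkage appears in Duchi and Singer [6]. The computation to which we reduce the theorem is the classical one for the subgradient method [14].

**Robust Estimation and Risk Measures:** The applications use the same mean estimation result [3] as [10]. The device of rounding query points to a grid, used in Corollary 3.1(b), comes from Gao, Lowy, Zhou, and Wright [7], who apply it to smooth or smoothed objectives. The weight in Section 4 is the extremal one from the duality theory of these risk measures [4, 13].

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{L^p}$ for the $L^p(\mathbb P)$ norm. For a convex $f:\mathscr C\to\mathbb R$, the notation $g\in\partial f(x)$ means that $f(y)\ge f(x)+\langle g,y-x\rangle$ for all $y\in\mathscr C$. We require only that the subgradients being approximated have norm at most $L$. This holds in the setting of [10], where they are subgradients of an $L$-Lipschitz convex function on $\mathbb R^d$.

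The only property of the projection needed for the main theorem is

$$\|\operatorname{Proj}_{\mathscr C}(y)-u\|\le\|y-u\|\qquad\text{for all }y\in\mathbb R^d,\ u\in\mathscr C. \tag{2.1}$$

## 3. The Subgradient Method with an Inexact Oracle

### 3.1. Robust Mean Estimation.

The following result supplies the oracle in the statistical applications. It plays no part in the proof of Theorem 3.1.

**Fact 3.1** (Filtering [3, Theorems 1.3 and 1.4, Proposition 1.5]). *There are absolute constants $\varepsilon_0,C_0,C_1>0$ and a polynomial-time estimator, the filter, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0<\tau<1$, and $n\ge C_0(d\log(2d)+\log(1/\tau))/\varepsilon$. Draw $n$ independent points from a distribution on $\mathbb R^d$ with covariance at most $\sigma^2I$. With probability at least $1-\tau$, however at most $\varepsilon n$ of them are replaced, the filter's output is within $C_1\sigma\sqrt\varepsilon$ of the distribution's mean.*

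### 3.2. Algorithm and Setup.

We study [10, Algorithm 2] with the constant weight $\beta$ prescribed in [10, Theorem 3.1].

> **Algorithm 1: Inexact Projected Subgradient Method**
>
> **Input:** $x_0\in\mathscr C$; $K\ge1$; $\beta,c_1,\dots,c_K>0$; $\mu\ge0$; a center $z$, with $z\in\mathscr C$ if $\mu>0$.
>
> For $k=0,\dots,K-1$, receive $\tilde g_k$ within distance $\delta$ of some $g_k\in\partial f(x_k)$ with $\|g_k\|\le L$, and set
> $$x_{k+1}=\arg\min_{y\in\mathscr C}\Big\{\beta\langle\tilde g_k,y\rangle+\frac{\beta\mu}2\|y-z\|^2+\frac{c_{k+1}}2\|y-x_k\|^2\Big\}.$$
>
> **Output:** $\bar x_K=\frac1K\sum_{k=0}^{K-1}x_k$.

Let $x^\star$ be any solution of (1.1), and put

$$D_k=\|x_k-x^\star\|,\qquad F_k=\|x_k-z\|,\qquad \Delta(x)=f_z(x)-f_z(x^\star),\qquad M=L+\delta.$$

The oracle enters the analysis only through two immediate consequences of its definition:

$$\|\tilde g_k\|\le M,\qquad\langle\tilde g_k,x_k-x^\star\rangle\ge f(x_k)-f(x^\star)-\delta D_k. \tag{3.1}$$

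### 3.3. Convex Objectives: Function Value and Distance Guarantees.

As in [10], the parameter choices in (1) and (2) below presuppose that the quantities we divide by are positive.

**Theorem 3.1** (Suboptimality Under Inexact Subgradients). *Let $\gamma>0$, and suppose that $c_k=c_{k+1}+\beta(\gamma-\mu)$ for $0\le k<K$. Then Algorithm 1 satisfies*

$$2\beta K\Delta(\bar x_K)+(c_K+\beta\mu)D_K^2\le(c_0+\beta\mu)D_0^2+\beta\mu F_0^2+M^2\beta^2\sum_{k=1}^{K}\frac1{c_k}+\frac{\beta K\delta^2}\gamma. \tag{3.2}$$

*(1) If $\mu=0$, $\gamma=\delta/D_0$, $c_K=1$, and $\beta=D_0/(M\sqrt K)$, then*

$$f(\bar x_K)-f(x^\star)\le\frac{D_0M}{\sqrt K}+D_0\delta. \tag{3.3}$$

*This is at most $2D_0\delta$ once $K\ge M^2/\delta^2$.*

*(2) If $\mu>0$, $\gamma=\mu/2$, and $c_k=k\beta\gamma$, then, with $E=\mu(D_0^2+F_0^2)+2M^2(1+\ln K)/\mu$,*

$$D_K^2\le\frac{2E}{\mu(K+2)}+\frac{4K}{K+2}\frac{\delta^2}{\mu^2},\qquad\Delta(\bar x_K)\le\frac E{2K}+\frac{\delta^2}\mu. \tag{3.4}$$

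*In particular, $D_K\le\sqrt5\,\delta/\mu$ and $\Delta(\bar x_K)\le5\delta^2/(4\mu)$ once*

$$K\ge\frac{4\mu^2(D_0^2+F_0^2)}{\delta^2}+\frac{8M^2}{\delta^2}\ln\frac{8M^2}{\delta^2}. \tag{3.5}$$

*Proof.* Translate so that $z=0$. Put $a_k=c_k/\beta$ and

$$\Phi_k=(a_k+\mu)D_k^2+\mu F_k^2.$$

Fix $k<K$, and write $a=a_{k+1}$, $\theta=a/(a+\mu)$, and $p=x_k-\tilde g_k/a$. Since $(a+\mu)\theta=a$, comparing coefficients gives

$$a\|p-y\|^2+\mu\|y\|^2=(a+\mu)\|\theta p-y\|^2+\mu\theta\|p\|^2\qquad\text{for all }y. \tag{3.6}$$

Up to a positive factor and an additive constant, the left side is the function minimized in Algorithm 1. Hence $x_{k+1}=\operatorname{Proj}_{\mathscr C}(\theta p)$. Because $x^\star\in\mathscr C$, and $0\in\mathscr C$ unless $\mu=0$,

$$\begin{aligned}
\Phi_{k+1}&\le(a+\mu)\|\theta p-x^\star\|^2+\mu\theta^2\|p\|^2&&\text{by (2.1)}\\
&\le a\|p-x^\star\|^2+\mu\|x^\star\|^2&&\text{by }\theta^2\le\theta\text{ and (3.6)}\\
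&=aD_k^2-2\langle\tilde g_k,x_k-x^\star\rangle+\|\tilde g_k\|^2/a+\mu\|x^\star\|^2\\
&\le aD_k^2+2\delta D_k+\mu F_k^2-2\Delta(x_k)+M^2/a&&\text{by (3.1)}\\
&\le\Phi_k-2\Delta(x_k)+M^2/a+\delta^2/\gamma.
\end{aligned}$$

The last line uses $2\delta D_k\le\gamma D_k^2+\delta^2/\gamma$ and $a+\gamma=a_k+\mu$. Now sum over $k$, use $K\Delta(\bar x_K)\le\sum_{k<K}\Delta(x_k)$, drop $\mu F_K^2$, and multiply by $\beta$. This is (3.2).

**Case 1: $\mu=0$.** Here $c_k\ge1$ and $c_0=1+K\beta\gamma$, so (3.2) gives

$$2K\Delta(\bar x_K)\le\Big(\frac{D_0^2}\beta+K\beta M^2\Big)+K\Big(\gamma D_0^2+\frac{\delta^2}\gamma\Big)=2\sqrt K\,D_0M+2KD_0\delta.$$

**Case 2: $\mu>0$.** Since $\sum_{k=1}^K1/k\le1+\ln K$, (3.2) gives

$$2K\Delta(\bar x_K)+\frac{\mu(K+2)}2D_K^2\le E+\frac{2K\delta^2}\mu.$$

Both terms on the left are nonnegative, which proves (3.4). With $T=8M^2/\delta^2$, the tangent inequality $1+\ln K\le\ln T+K/T$ and (3.5) yield

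$$\frac{4\mu E}{\delta^2}\le\frac{4\mu^2(D_0^2+F_0^2)}{\delta^2}+T\ln T+K\le2K.$$

Substituting $E\le K\delta^2/(2\mu)$ in (3.4) gives the last two claims. □

**Remark 3.1.** Theorem 3.1 contains every assertion of [10, Theorem 3.1]. Inequalities (3.2) and (3.3) and the distance bounds are identical to those in [10]. The other bounds are slightly stronger here: [10] has $E/K$ in place of $E/(2K)$, has $2\delta^2/\mu$ in place of $5\delta^2/(4\mu)$, and requires $4T\ln(2T)$ in place of $T\ln T$ in (3.5).

**Outlier-robust minimization.** Combining the theorem with Fact 3.1 gives a statistical guarantee. Part (a) below uses independent batches, as the analysis in [10] does. If instead one sample is corrupted in advance, splitting it does not ensure independence, because corrupted points in early batches may depend on clean points in later ones. Part (b) covers that situation.

**Corollary 3.1** (Sample Complexity). *Suppose we can evaluate a map $g(x;\xi)$ that, for each $x\in\mathscr C$ and $\xi\sim\mathbb P$, satisfies*

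$$\mathbb E\,g(x;\xi)\in\partial f(x),\qquad\|\mathbb E\,g(x;\xi)\|\le L,\qquad\operatorname{Cov}g(x;\xi)\preceq\sigma^2I.$$

*Let $\sigma>0$, $0<\varepsilon\le\varepsilon_0$, $\delta=C_1\sigma\sqrt\varepsilon$, and $K=\lceil M^2/\delta^2\rceil$. Run Algorithm 1 as in Theorem 3.1(1), with either of the following oracles.*

*(a) Once $x_k$ is determined, take a new $\varepsilon$-corrupted sample of size $n$ and filter the vectors $g(x_k;\xi_i)$.*

*(b) Use one $\varepsilon$-corrupted sample of size $N$ throughout. With $h=D_0/\sqrt K$, round $x_k$ to a nearest point of $x_0+(h/\sqrt d)\mathbb Z^d$, project it onto $\mathscr C$ to get $x_k'$, and filter the vectors $g(x_k';\xi_i)$.*

*For some $n=O((d\log(2d)+\log(K/\zeta))/\varepsilon)$, respectively $N=O((d\log(2dK)+\log(1/\zeta))/\varepsilon)$, we have $f(\bar x_K)-f(x^\star)\le3D_0\delta$ with probability at least $1-\zeta$.*

*Proof.* For (a), apply Fact 3.1 conditionally on the past with $\tau=\zeta/K$, take a union bound, and use (3.3).

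For (b), the points within distance $Kh$ of $x_0$ produce at most $(2K\sqrt d+2)^d$ query points, and this set does not depend on the data. By Fact 3.1 and a union bound, with probability at least $1-\zeta$ the filter is $\delta$-accurate at all of them. On this event, induction gives $\|x_k-x_0\|\le kh$, since an accurate answer moves the iterate by at most $\beta M/c_{k+1}\le h$. Thus every answer is accurate.

Now $\|x_k-x_k'\|\le h/2$ by (2.1), and $f$ is $L$-Lipschitz on $\mathscr C$. Therefore

$$\langle\mathbb E\,g(x_k';\xi),x_k-x^\star\rangle\ge f(x_k')-f(x^\star)-Lh/2\ge f(x_k)-f(x^\star)-Lh,$$

where the expectation is over a fresh $\xi$. So (3.1) holds with an extra $-Lh$ on the right of its second inequality. This adds $Lh\le D_0\delta$ to (3.3). □

## 4. Application to Distributionally Robust Optimization

Let $\ell(w,\xi)$ be convex in $w\in\mathbb R^d$, with gradient, or measurably chosen subgradient, $\nabla\ell(w,\xi)$. For an exponent $m$, let $m_*$ denote its Hölder conjugate. Given $m\in(1,\infty]$ and $s\ge1$, consider

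$$f(w,t)=t+s\,\|(\ell(w,\xi)-t)_+\|_{L^{m_*}}. \tag{4.1}$$

For $m=\infty$ and $s=1/\alpha$, minimizing over $t$ gives Conditional Value-at-Risk (CVaR) at level $\alpha$ [13]. For $m<\infty$ and $s=(1+m(m-1)\rho)^{1/m}$, it gives the worst-case risk over a Cressie-Read ball of radius $\rho$ [4, Lemma 1].

We assume that $f$ is finite on a closed convex set $\mathscr C\subset\mathbb R^{d+1}$ and has a minimizer $x^\star$ there. We also assume that, for some $r\ge1$,

$$\|\langle\nabla\ell(w,\xi),u\rangle\|_{L^{2r}}\le B\|u\|\qquad\text{for all }(w,t)\in\mathscr C,\ u\in\mathbb R^d. \tag{4.2}$$

### 4.1. CVaR and the Cressie-Read Family Together.

Fix $x=(w,t)\in\mathscr C$ and let $X=(\ell(w,\xi)-t)_+$. Define the weight $q=s(X/\|X\|_{L^{m_*}})^{m_*-1}$ where $X>0$, and $q=0$ elsewhere. If $X=0$ almost surely, take $q\equiv0$. Set

$$g(x;\xi)=(q\nabla\ell,\ 1-q),\qquad\kappa(x)^2=B^2\|q\|_{L^{2r_*}}^2+\|q\|_{L^2}^2.$$

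**Lemma 4.1** (Subgradient and Covariance). *If $\kappa(x)<\infty$, then $\mathbb E g$ satisfies the subgradient inequality for $f$ at $x$, and*

$$\|\mathbb Eg\|\le1+\kappa(x),\qquad\operatorname{Cov}g\preceq\kappa(x)^2I.$$

*If $2r_*\le m$, then $\kappa(x)\le s\sqrt{1+B^2}$.*

*Proof.* For a unit vector $(u,b)\in\mathbb R^{d+1}$, the Hölder and Cauchy-Schwarz inequalities give

$$\|q\langle\nabla\ell,u\rangle-qb\|_{L^2}\le B\|q\|_{L^{2r_*}}\|u\|+\|q\|_{L^2}|b|\le\kappa(x).$$

So $g-(0,1)$ has second moment matrix at most $\kappa(x)^2I$. This bounds both the mean and the covariance of $g$.

By construction, $q\ge0$, $\|q\|_{L^m}\le s$, and $f(x)=t+\mathbb E[q(\ell(w,\xi)-t)]$. For $x'=(w',t')\in\mathscr C$, Hölder's inequality and convexity of $\ell$ give

$$f(x')\ge t'+\mathbb E[q(\ell(w',\xi)-t')]\ge f(x)+\langle\mathbb Eg,x'-x\rangle.$$

Finally, if $2r_*\le m$, then $\|q\|_{L^2}\le\|q\|_{L^{2r_*}}\le\|q\|_{L^m}\le s$. □

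**Theorem 4.1** (DRO with Outliers). *Suppose that $g$ can be evaluated, and that $\kappa\le\sigma$ and $\|\mathbb Eg\|\le L$ on $\mathscr C$, with $0<\sigma<\infty$. For $0<\varepsilon\le\varepsilon_0$, either procedure of Corollary 3.1 uses $K=O(1+L^2/(\sigma^2\varepsilon))$ iterations and $O(K(d\log(2d)+\log(K/\zeta))/\varepsilon)$ samples. With probability at least $1-\zeta$, it achieves*

$$f(\bar x_K)-f(x^\star)=O(D_0\sigma\sqrt\varepsilon).$$

*If $2r_*\le m$, one may take $\sigma=s\sqrt{1+B^2}$ and $K=O(1/\varepsilon)$.*

*Proof.* By Lemma 4.1, $f$ has a subgradient at every point of $\mathscr C$, so it is convex there, and Corollary 3.1 applies. In the last case $\sigma\ge1$, so we may take $L=2\sigma$. □

### 4.2. Comparison to the Original Statements.

Taking $m=\infty$, $r=1$, $s=1/\alpha$, and $B=G$ gives the CVaR bound of [10, Theorem 4.1]. For $m<\infty$, the general covariance bound of [10, Proposition 4.3] equals $2\kappa(x)^2$, and $2r_*\le m$ is equivalent to $m>2$ and $r\ge m/(m-2)$. This gives both bounds of [10, Theorem 4.2].

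Four qualifications apply to these applications. None concerns Theorem 3.1.

- The proofs in [10] absorb $\sqrt{1+B^2}$ into $O(B)$, which presumes that $B$ is bounded away from zero. We keep the full factor.
- For $m<\infty$, the vector $g$ contains the population quantity $\|X\|_{L^{m_*}}$. The procedure of [10] uses the same vector, and we have made access to it an explicit hypothesis. CVaR needs no such access.
- The condition $\varepsilon\le\varepsilon_0$ comes from [3], on which [10] also relies.
- The DRO theorems of [10] are worded with one sample but proved with independent batches. We treat independent batches, and one sample with rounded queries. We make no claim about reusing one sample without rounding.

## 5. Conclusion

Once the update is written as $\operatorname{Proj}_{\mathscr C}(\theta p)$, the main theorem of [10] follows from nonexpansiveness of the projection, the inequality $\theta^2\le\theta$, and the classical subgradient computation. The DRO guarantees need only robust mean estimation and Hölder's inequality in addition. A natural next step is to remove the assumed access to $\|X\|_{L^{m_*}}$ in the Cressie-Read case.
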